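# Differential Privacy Via a Shifted, Truncated and Normalized Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A Laplace distribution that is truncated to the valid range of a query and then normalized leaks information through its normalization factor. Earlier work compensates by raising the scaling parameter $\sigma$ above its usual value $\Delta/\epsilon$, by a factor of up to 2. We study how much of this factor can be removed by shifting the location parameter instead.

For a scalar query with finitely many range constraints, all of it can be removed. If the finite constraints have total length $G$, the worst-case shift needed at scale $c\Delta/\epsilon$, $1\le c\le2$, is $(1/c-1/2)G$ up to an additive term independent of $G$.

For convex ranges in $\mathbb R^d$ the answer depends on the norm. With the Euclidean norm, scale $(1+\eta)\Delta/\epsilon$ is attainable with shift $O(d\sigma/\sqrt\eta)$. When $d\ge3$ and locations stay in the range, this order is optimal for small $\eta$, and every non-Euclidean norm has a convex range on which no bounded shift brings the factor arbitrarily close to 1. With the $\ell_1$ norm and fixed $\epsilon$, some convex polyhedra force a factor $2-o(1)$ as $d\to\infty$ under every bounded shift, even if locations may leave the range.

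## 1 Introduction

The Laplace mechanism [6] protects a query of sensitivity $\Delta$ by adding noise of scale $\Delta/\epsilon$. Its output may be impossible, such as a negative variance. One remedy is to condition the output on being valid, that is, to truncate the probability density function (PDF) and normalize it. Unlike snapping to the nearest valid value, this creates no point masses on the boundary of the range.

The normalization factor depends on the true response and so uses part of the privacy budget. Croft, Sack and Shi [5] compensate with a larger scale, and they measure optimality by how small that scale can be. They propose data-dependent scales of up to about $1.586\Delta/\epsilon$ on a half-line, and uniform scales of up to $2\Delta/\epsilon$ for arbitrary constraints. The location parameter is always the true response.

We show that this last choice is what forces the larger scale. For a nonnegative query with true response $\mu$, take

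$$\sigma=\frac{\Delta}{\epsilon},\qquad m(\mu)=\sigma\ln\Big(e^{\mu/\sigma}+\frac12\Big),\tag{1}$$

and draw from the Laplace distribution with location $m(\mu)$ and scale $\sigma$ until the result is nonnegative. This mechanism is $\epsilon$-differentially private. Near the boundary the location moves more slowly than the true response, and the budget saved in this way pays exactly for the normalization. The rest of the paper determines how far this idea extends.

### 1.1 Contributions

Write $\sigma=c\Delta/\epsilon$ and call $c$ the *inflation*. The *shift* is the supremum of the distance between a true response and its location parameter.

- For $\epsilon\le1$, mechanism (1) has lower expected absolute error, at every true response, than every private truncated and normalized Laplace mechanism located at the true response (Theorem 1).
- For every scalar range with finitely many constraints, we attain any inflation $c\in[1,2]$. The shift is optimal in the worst case up to an additive $O(\sigma+\Delta)$ (Theorems 2 and 3).
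- For every convex range in Euclidean space and $0<\eta\le1$, we attain inflation $1+\eta$ with shift at most $10d\sigma/\sqrt\eta$. For $d\ge3$, small $\eta$ and locations in the range, this is optimal in the worst case up to a constant factor (Theorems 4 and 5).
- For $d\ge3$, finite shift and locations in the range, only Euclidean norms allow inflation arbitrarily close to 1 on all convex ranges (Theorem 6). For the $\ell_1$ norm and fixed $\epsilon$, finite shift can force inflation $2-O(\sqrt{\ln d/d})$, wherever the locations lie (Theorem 7).

## 2 Literature Review

Liu [17] studied the statistical properties of truncated and of snapped Laplace noise. Inflation 2 always makes truncation private, by the argument used for the exponential mechanism [19]. Holohan et al. [12] computed the required uniform scale on a bounded interval, and found that it exceeds $\Delta/\epsilon$ whenever the interval is longer than $\Delta$. Croft, Sack and Shi [5] treated ranges with gaps and data-dependent scales. Gong and Meng [10] studied conditioning on constraints for vector queries. All of these centre the noise at the true response.

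Translations have been used for other purposes. McGlinchey and Mason [18] translate the output before snapping it, to reduce bias. Case et al. [3] translate truncated noise to obtain one-sided error under approximate privacy. We know of no earlier use of a shift to cancel the cost of normalizing a Laplace PDF. Snapping needs no inflation and has optimality properties of its own [7]. Like those of [5], our optimality statements concern truncated and normalized mechanisms only.

Our vector results use the $K$-norm noise of Hardt and Talwar [11]. Lemmas 4 and 5 adapt the method by which Kolesnikov and Livshyts [14] proved a dimensional Brunn–Minkowski inequality for the Gaussian measure. The potential $|x|$ is not strongly convex, so an additional step is needed. Averaging a nonlinear map over translations goes back to Lindenstrauss [16]. The constant $2-2/r$ in the proof of Theorem 7 is the least norm of a projection of $\ell_1^r$ onto its zero-sum hyperplane [2].

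## 3 Preliminaries for Shifting, Truncation and Normalization

### 3.1 Mechanisms and Guarantees

Fix a norm on $\mathbb R^d$. A *range* is a nonempty set $S\subseteq\mathbb R^d$ that is the closure of its interior. Let $W$ have PDF proportional to $e^{-\|x\|}$. For the $\ell_1$ norm, the coordinates of $W$ are independent Laplace variables.

**Definition 1.** For a location $m\in\mathbb R^d$ and scale $\sigma>0$, the logarithm of the normalization factor is
$$\varphi(m)=-\ln\Pr(m+\sigma W\in S).$$
The **truncated and normalized PDF** is $p_m(x)=C_\sigma e^{\varphi(m)-\|x-m\|/\sigma}$ for $x\in S$, where $C_\sigma$ does not depend on $m$. A **mechanism** assigns a location $m(\mu)$ and a scale $\sigma(\mu)$ to each true response $\mu\in S$, and samples from the resulting PDF.

A mechanism is *centred* if $m(\mu)=\mu$ for all $\mu$. It is *internal* if all its locations lie in the convex hull of $S$.

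**Definition 2.** The **loss** between two PDFs $p,p'$ is $\sup_{x\in S}|\ln(p(x)/p'(x))|$. A mechanism is **$\epsilon$-differentially private** ($\epsilon$-DP) if the loss between the PDFs of $\mu,\mu'\in S$ is at most $\epsilon$ whenever $\|\mu-\mu'\|\le\Delta$. It satisfies the **distance guarantee** if this loss is at most $\epsilon\|\mu-\mu'\|/\Delta$ for all $\mu,\mu'\in S$.

As in [12], any two valid responses within distance $\Delta$ are treated as coming from adjacent databases. The distance guarantee is the stronger requirement used in [5]; see also [4]. Our constructions satisfy the distance guarantee, and our lower bounds assume only $\epsilon$-DP.

**Table 1: Definitions of variables**

| Symbol | Meaning |
|---|---|
| $S$, $\Delta$, $\epsilon$ | Range, query sensitivity, privacy parameter |
| $\mu$, $m(\mu)$ | True response and its location parameter |
| $\varphi(m)$ | Logarithm of the normalization factor |
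| $c$ | Inflation $\epsilon\sigma/\Delta$ of a uniform scale $\sigma$ |
| $D$ | Shift, $\sup_{\mu\in S}\lVert m(\mu)-\mu\rVert$ |

### 3.2 The Privacy Loss

**Lemma 1.** *At a common scale $\sigma$, the loss between $p_m$ and $p_{m'}$ is at most*
$$\|m-m'\|/\sigma+|\varphi(m)-\varphi(m')|.$$
*Equality holds if $m,m'\in S$, and also if $d=1$ and $m,m'$ lie in the convex hull of $S$.*

*Proof.* The log-ratio at $x$ is $(\|x-m'\|-\|x-m\|)/\sigma+\varphi(m)-\varphi(m')$. The first term lies between $\pm\|m-m'\|/\sigma$. It attains these values at $x=m$ and $x=m'$. When $d=1$ it also attains them at all points beyond $m$ and $m'$. ∎

Since $\varphi$ is $1/\sigma$-Lipschitz, Lemma 1 recovers the fact that the centred mechanism with inflation 2 is always private.

**Lemma 2.** *On an unbounded convex range, every $\epsilon$-DP mechanism has a uniform scale. If its shift is finite, its inflation is at least 1.*

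*Proof.* The log-ratio of two PDFs with scales $\sigma,\sigma'$ is $(1/\sigma'-1/\sigma)\|x\|+O(1)$, which is bounded on $S$ only if $\sigma=\sigma'$. Any two points of $S$ are joined by steps of length at most $\Delta$, so the scale is uniform.

Now take $\mu,\mu'\in S$ at distance $N\Delta$. The loss between their PDFs is at most $N\epsilon$. The values of the log-ratio at $x=\mu$ and $x=\mu'$ differ by at least $(2N\Delta-4D)/\sigma$, so this quantity is at most $2N\epsilon$. Let $N\to\infty$. ∎

### 3.3 Motivating Example

Let $S=[0,\infty)$. For a centred mechanism with uniform scale, the loss between the responses $0$ and $\Delta$ is $\ln(2e^{\Delta/\sigma}-1)$, as in [12]. By Lemma 2, every centred $\epsilon$-DP mechanism therefore has

$$\sigma\ge\frac{\Delta}{\ln((1+e^\epsilon)/2)}.\tag{2}$$

The denominator is convex in $\epsilon$ and vanishes at 0. Hence the corresponding inflation decreases with $\epsilon$. It tends to 2 as $\epsilon\to0$ and exceeds $1.6$ for $\epsilon\le1$.

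Lemma 2 also shows that the non-constant scales in Theorem 1 of [5] (arXiv version) are not $\epsilon$-DP: one of the two likelihood ratios diverges far from the constraint. We therefore use (2) as the baseline on the half-line.

## 4 Constraint Configurations

We treat the scalar configurations of [5] first and convex vector ranges afterwards. Longer proofs are in the appendix. **In the lemmas and proofs below, lengths are measured in units of $\sigma$ unless stated otherwise.** Thus $\sigma=1$ and $\epsilon=c\Delta$, and the distance guarantee asks for loss at most $c\|\mu-\mu'\|$.

### 4.1 Single Infinite Constraint

**Theorem 1.** *On $S=[0,\infty)$, mechanism (1) satisfies the distance guarantee with inflation 1 and shift $\sigma\ln(3/2)$. Its expected absolute error is below $1.11\Delta/\epsilon$ at every $\mu$, and tends to $\Delta/\epsilon$ as $\mu\to\infty$. If $\epsilon\le1$, every centred $\epsilon$-DP mechanism has expected absolute error above $1.2\Delta/\epsilon$ at every $\mu$.*

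*Proof.* Here $\varphi(m)=-\ln(1-e^{-m}/2)$ is decreasing on $S$, and $m(\mu)-\varphi(m(\mu))=\mu$. By Lemma 1 the loss is exactly $|\mu-\mu'|$.

Put $q=e^{-\mu}/2$ and $h=m(\mu)-\mu=\ln(1+q)$. The error $x-\mu$ has PDF $\frac12e^{h-|t-h|}$ on $t\ge-\mu$. Its expected absolute value is
$$1-(1+\mu)q+(1+q)\ln(1+q)\le\tfrac12+\tfrac32\ln\tfrac32<1.11,$$
and the left side tends to 1 as $\mu\to\infty$.

A centred mechanism of scale $s$ has expected absolute error $s(1-t/(2e^t-1))$, where $t=\mu/s$. This is at least $3s/4$ because $2e^t-1\ge(1+t)^2\ge4t$. Now apply (2). ∎

### 4.2 Arbitrary Constraints

Let $S\subseteq\mathbb R$ be a finite union of nondegenerate closed intervals, with convex hull $I$. The *constraints* are the components of $\mathbb R\setminus S$. Let $G$ be the total length of the finite constraints, and let $b\in\{0,1,2\}$ be the number of infinite ones.

**Lemma 3.** *We have $|\varphi'|\le1$ and $\int_I|\varphi'|\le G+b\ln2$.*

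*Proof.* Define
$$L(m)=\int_{S\cap(-\infty,m]}e^{x-m}\,dx,\qquad R(m)=\int_{S\cap[m,\infty)}e^{m-x}\,dx.$$
Then $e^{-\varphi}=(L+R)/2$, and almost everywhere $L'=\mathbf 1_S-L$ and $R'=R-\mathbf 1_S$. Hence $\varphi'=(L-R)/(L+R)$, which gives the first claim.

Let $(\alpha,\beta)$ be a maximal open subinterval of $I$ on which $R>L$. Since $R\le1$, we have $(\ln R)'\le1-\mathbf 1_S$ there. For $\alpha<s<t<\beta$,
$$\varphi(s)-\varphi(t)\le\ln\frac{2R(t)}{L(s)+R(s)}\le|(\alpha,\beta)\setminus S|+\ln\frac{2}{1+L(s)/R(s)}.$$
The last term is at most $\ln2$. It tends to 0 as $s\downarrow\alpha$ unless $\alpha$ is a finite left endpoint of $I$. Indeed, if $\alpha$ is interior to $I$ then $L(\alpha)=R(\alpha)>0$, and if $\alpha=-\infty$ then $L$ and $R$ both tend to 1.

The intervals on which $L>R$ are handled by reflection. Summing over all these disjoint intervals proves the second claim. ∎

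**Theorem 2.** *For every such range and every $c\in[1,2]$, an internal mechanism with inflation $c$ satisfies the distance guarantee and has shift*
$$D\le\Big(\frac1c-\frac12\Big)(G+b\sigma\ln2).$$

*Proof.* Let $\kappa=2/c-1$ and $T=\int_I|\varphi'|$. The function
$$\tau(m)=m+\kappa\Big(\int_{I\cap(-\infty,m]}|\varphi'|-\frac T2\Big)$$
is an increasing bijection of $\mathbb R$ that moves no point by more than $\kappa T/2$. Let $m(\mu)$ be the point of $I$ nearest to $\tau^{-1}(\mu)$. Since $\mu\in I$, the shift is at most $\kappa T/2$, and Lemma 3 gives the stated bound.

On $I$ we have $c\tau'=c+(2-c)|\varphi'|\ge1+|\varphi'|$, because $(c-1)(1-|\varphi'|)\ge0$. For $\mu<\mu'$, Lemma 1 bounds the loss by
$$\int_{m(\mu)}^{m(\mu')}(1+|\varphi'|)\le c\big(\tau(m(\mu'))-\tau(m(\mu))\big)\le c(\mu'-\mu).\qquad∎$$

In particular, an interval of any length admits inflation 1 with shift at most $\sigma\ln2$. Applying this to each coordinate gives inflation 1 on boxes and orthants under the $\ell_1$ norm. At $c=2$ the construction is the centred mechanism. The coefficient of $G$ is optimal for every $c$.

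**Theorem 3.** *For all $\epsilon,\Delta,G>0$ and $c\in[1,2]$, there is a range with finitely many constraints, all finite and of total length $G$, on which every $\epsilon$-DP mechanism with inflation $c$ has*
$$D\ge\Big(\frac1c-\frac12\Big)G-\sigma-\Delta.$$

*Proof.* Let $S$ consist of all $x$ with $|x|\ge g$, together with all points within a small distance $\delta$ of $\Delta\mathbb Z$. Choose $g$ so that the removed length is $G$. As $\delta\to0$, both $g$ and $\varphi(0)$ tend to $G/2$.

We may assume that $D$ is finite and, by reflection, that $m(0)\ge0$. The function $B(m)=m+\varphi(m)$ is nondecreasing, so $B(m(0))\ge\varphi(0)$. Let $j$ be the least integer with $j\Delta\ge g+D$. Then $m(-j\Delta)\le-j\Delta+D\le-g$. Since $\varphi\le\ln2$ on $(-\infty,-g]$, we get $B(m(-j\Delta))\le-j\Delta+D+\ln2$.

By Lemma 1, each step of the chain $0,-\Delta,\dots,-j\Delta$ changes $B(m(\cdot))$ by at most $c\Delta$. Therefore
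$$\varphi(0)-D-\ln2\le(c-1)j\Delta\le(c-1)(g+D+\Delta).$$
For $\delta$ small enough, independently of the mechanism, this gives $cD\ge(2-c)G/2-1-\Delta$. ∎

### 4.3 Convex Constraints under the Euclidean Norm

Let $d\ge2$, let $S$ be convex, and write $|\cdot|$ for the Euclidean norm. By Prékopa's theorem, $\varphi$ is convex. It is $C^2$, because the second distributional derivatives of $e^{-|x|}$ are integrable when $d\ge2$. With $V(x)=|x-m|$ and expectations taken under $p_m$, differentiation gives

$$\nabla\varphi(m)=-\mathbb E\nabla V,\qquad\nabla^2\varphi(m)=\mathbb E\nabla^2V-\operatorname{Cov}(\nabla V).\tag{3}$$

We choose the location by a proximal step on $\varphi$. Lemma 4 bounds the length of this step. Lemma 5 shows that the step contracts the directions in which $\varphi$ changes.

**Lemma 4.** *For $m,\mu\in S$, we have $\langle\nabla\varphi(m),\mu-m\rangle\le d$.*

*Proof.* The sets $\mu+s(S-\mu)$ increase with $s>0$. Hence $s^d\int_Se^{-V(\mu+s(x-\mu))}dx$ is nondecreasing in $s$. Its derivative at $s=1$ gives

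$$\mathbb E\langle\nabla V(x),x-\mu\rangle\le d.\tag{4}$$

The left side equals $\mathbb E|x-m|+\langle\nabla\varphi(m),\mu-m\rangle$. ∎

**Lemma 5.** *If $m\in S$ and $|\nabla\varphi(m)|<1/4$, then for every $v\in\mathbb R^d$,*
$$|\langle\nabla\varphi(m),v\rangle|\le20\sqrt{d\,\langle\nabla^2\varphi(m)v,v\rangle}.$$

The proof is in the appendix.

**Theorem 4.** *Let $d\ge2$ and $0<\eta\le1$. On any convex range in Euclidean $\mathbb R^d$, take $\sigma=(1+\eta)\Delta/\epsilon$ and*
$$m(\mu)=\operatorname*{argmin}_{m\in\mathbb R^d}\Big\{\varphi(m)+\frac{\eta\,|m-\mu|^2}{200\,d\,\sigma^2}\Big\}.$$
*This mechanism is internal, satisfies the distance guarantee, and has shift at most $10d\sigma/\sqrt\eta$.*

*Proof.* Put $t=100d/\eta$. The objective is strongly convex, so its minimizer is unique. Projecting $m$ onto $S$ does not increase its distance to any point of $S$, and so increases neither term. Thus the minimizer lies in $S$.

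The minimizer satisfies $\mu=m+t\nabla\varphi(m)$. By Lemma 4, $|\mu-m|^2\le td$, which is the bound on the shift. It also follows that $|\nabla\varphi(m)|\le\sqrt{d/t}\le1/10$, so Lemma 5 applies at $m$.

The map $\mu\mapsto m(\mu)$ is $C^1$ with Jacobian $(\mathrm{Id}+tH)^{-1}$, where $H=\nabla^2\varphi(m)$. Suppose that $\mu$ moves with velocity $u\ne0$ and $m$ with velocity $v$. Then $u=v+tHv$, so
$$|u|\ge|v|+t\langle Hv,v\rangle/|v|.$$
Since $\eta t=100d$, Lemma 5 and the arithmetic–geometric mean inequality give
$$|\langle\nabla\varphi(m),v\rangle|\le2\sqrt{\eta t\langle Hv,v\rangle}\le\eta|v|+t\langle Hv,v\rangle/|v|.$$
Hence $|v|+|\langle\nabla\varphi(m),v\rangle|\le(1+\eta)|u|$. Integrate this along the segment from $\mu$ to $\mu'$ and apply Lemma 1. ∎

This bound on the shift exceeds the typical length $d\sigma$ of the noise. The gain in Theorem 4 is in the decay rate of the error tail, and we claim no gain in mean error. For internal mechanisms, a shift of this order cannot be avoided.

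**Theorem 5.** *Let $d\ge3$ and $0<\eta\le1/(2\epsilon)$. There is a convex range in Euclidean $\mathbb R^d$ on which every internal $\epsilon$-DP mechanism with inflation $1+\eta$ has*
$$D\ge\Big(\frac{d-2}{50\sqrt\eta}-(d-1)\Big)\sigma.$$

The range is a thin wedge. A shallow zigzag along its edge is barely longer than a straight line, yet $\varphi$ changes by at least $d-2$ on every leg. The appendix gives the proof.

### 4.4 Convex Constraints under Other Norms

The ranges in the next two theorems are convex and unbounded. By Lemma 2 the scale is then uniform, so these bounds also cover data-dependent scales.

**Theorem 6.** *Let $d\ge3$, fix $\epsilon,\Delta>0$, and suppose that the norm is not induced by an inner product. There are a slab $S$ (the region between two parallel hyperplanes) and an $\eta>0$ such that every internal $\epsilon$-DP mechanism on $S$ with finite shift has inflation greater than $1+\eta$.*

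Theorems 4 and 6 together characterize the Euclidean norms in dimension at least 3. For independent Laplace noise in each coordinate, the obstruction is asymptotically as large as possible.

**Theorem 7.** *Fix $\epsilon,\Delta>0$ and use the $\ell_1$ norm. For all large $d$ there is a convex polyhedron in $\mathbb R^d$ on which every $\epsilon$-DP mechanism with finite shift, internal or not, has inflation at least $2-O(\sqrt{\ln d/d})$.*

Both proofs, given in the appendix, average the location map over the translations that preserve the range. On these ranges, slowing the location down across the range lengthens its steps in other directions, and this offsets the budget saved.

### 4.5 Summary of Results

**Table 2: Inflation and shift for each configuration**

| Configuration | Inflation attained | Shift at most | Worst-case lower bound |
|---|---|---|---|
| Half-line | $1$ | $\sigma\ln\frac32$ | $c\ge1$ for finite shift |
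| Finitely many scalar constraints | any $c\in[1,2]$ | $(\frac1c-\frac12)(G+b\sigma\ln2)$ | $D\ge(\frac1c-\frac12)G-\sigma-\Delta$ |
| Convex, Euclidean | $1+\eta$ | $10d\sigma/\sqrt\eta$ | $D=\Omega(d\sigma/\sqrt\eta)$ if internal, $d\ge3$, $\eta$ small |
| Convex, non-Euclidean, $d\ge3$ | $2$ (known) | $0$ | $c$ bounded away from 1 if internal with finite shift |
| Convex, $\ell_1$, fixed $\epsilon$ | $2$ (known) | $0$ | $c\ge2-O(\sqrt{\ln d/d})$ for finite shift |

## 5 Conclusions

For every configuration of finitely many scalar constraints, a truncated and normalized Laplace mechanism can keep the scale of the ordinary Laplace mechanism. The cost is a shift of the location, which on an interval is smaller than the scale itself. On convex vector ranges the inflation can be brought arbitrarily close to 1 under the Euclidean norm. Under the $\ell_1$ norm, the factor 2 is asymptotically optimal in the worst case for finite shifts.

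We have not determined the optimal shift in dimension 2. We also do not know whether Theorems 5 and 6 remain true when locations may leave the range.

## Appendix

### Proof of Lemma 5

We use three published facts. Let $P$ have PDF proportional to $e^{-V}$ on a compact convex body in $\mathbb R^d$ with smooth boundary, where $V$ is smooth and convex. Put $\mathcal Lu=\operatorname{div}\nabla u-\langle\nabla V,\nabla u\rangle$, and let $\|\cdot\|_F$ be the Frobenius norm.

- **(F1)** For smooth $f$, the equation $\mathcal Lu=f-\mathbb Ef$ has a solution with zero normal derivative on the boundary. This solution satisfies $\mathbb E(\mathcal Lu)^2\ge\mathbb E\|\nabla^2u\|_F^2+\mathbb E\langle\nabla^2V\nabla u,\nabla u\rangle$ (Reilly's formula; [15, Theorems 1.1 and 2.5]).
- **(F2)** If $\nabla^2V\succeq\rho\,\mathrm{Id}$ with $\rho>0$, then $\operatorname{Var}f\le\rho^{-1}\mathbb E|\nabla f|^2$ (Brascamp–Lieb; [15, Theorem 1.2]).
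- **(F3)** $\operatorname{Var}V\le d$ (Nguyen and Wang; [8, Theorem 2.3]).

Translate so that $m=0$. We first replace $S$ by a smooth convex body containing 0, and $V$ by $\sqrt{\delta^2+|x|^2}$ with $0<\delta\le1$. Put $\theta=\nabla V=x/V$, so that $|\theta|\le1$ and $\nabla^2V=(\mathrm{Id}-\theta\theta^{\mathsf T})/V$. Assume $|\mathbb E\theta|\le1/4$, and define
$$f=\langle\theta,v\rangle,\qquad g=\mathbb Ef,\qquad Q=\mathbb E\langle\nabla^2Vv,v\rangle-\operatorname{Var}f.$$
The proof of (4) applies to this $V$ with $\mu=0$ and gives $\mathbb E(|x|^2/V)\le d$. Hence $a:=\mathbb EV\le d+\delta\le2d$.

*Step 1: a vector field close to $g\theta$.* Take $u$ from (F1) and put $w=v+\nabla u$. Integration by parts gives
$$\mathbb E\langle\nabla^2Vv,\nabla u\rangle=\mathbb E\langle\nabla f,\nabla u\rangle=-\operatorname{Var}f.$$
Also $\mathbb E(\mathcal Lu)^2=\operatorname{Var}f$. Expanding in $w=v+\nabla u$ and using (F1), we obtain

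$$\mathbb E\|\nabla w\|_F^2+\mathbb E\langle\nabla^2Vw,w\rangle\le Q.\tag{5}$$

The equation for $u$ reads $\langle\theta,w\rangle=g+\operatorname{div}w$. Therefore
$$w-g\theta=(w-\langle\theta,w\rangle\theta)+(\operatorname{div}w)\theta.$$
The squared length of the first term is at most $|w|^2-\langle\theta,w\rangle^2=V\langle\nabla^2Vw,w\rangle$. That of the second is at most $d\|\nabla w\|_F^2$. By (5) and Cauchy–Schwarz,

$$\mathbb E|w-g\theta|\le\sqrt{(a+d)Q}\le\sqrt{3dQ}.\tag{6}$$

*Step 2: a strongly log-concave measure close to $P$.* Let $\tilde P$ be the probability measure proportional to $e^{-(V-a)^2/(4d)}P$. By (F3) and Jensen's inequality, its normalizing constant is at least $e^{-1/4}>3/4$. Hence $\tilde P\le\frac43P$. Writing $P=\frac34\tilde P+\frac14P'$ for a probability measure $P'$, we get
$$|\tilde{\mathbb E}\theta|\le\tfrac43|\mathbb E\theta|+\tfrac13\le\tfrac23,\qquad\tilde{\mathbb E}|\theta|\ge1-\tfrac43\mathbb E(1-|\theta|).$$
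Up to a constant, the potential of $\tilde P$ is $(1-\frac a{2d})V+\frac{|x|^2}{4d}$. Its Hessian is at least $\mathrm{Id}/(2d)$. Applying (F2) to each coordinate of $w$ and using (5) gives

$$\tilde{\mathbb E}|w-\tilde{\mathbb E}w|^2\le\tfrac83dQ.\tag{7}$$

*Step 3: conclusion.* By the triangle inequality, (6) and (7),
$$|g|\big(\tilde{\mathbb E}|\theta|-|\tilde{\mathbb E}\theta|\big)\le\tilde{\mathbb E}|w-\tilde{\mathbb E}w|+2\tilde{\mathbb E}|w-g\theta|\le\Big(\sqrt{\tfrac83}+\tfrac83\sqrt3\Big)\sqrt{dQ}.$$
It follows that
$$|g|\Big(\tfrac13-\tfrac43\mathbb E(1-|\theta|)\Big)\le\tfrac{20}3\sqrt{dQ}.$$

Finally, take smooth convex bodies containing 0 whose indicators converge almost everywhere to $\mathbf 1_S$, and let $\delta\to0$. The integrands in the last inequality are dominated by a multiple of $(1+1/|x|)e^{-|x|}$, which is integrable for $d\ge2$. By (3), $\mathbb E\theta\to-\nabla\varphi(0)$, so the assumption $|\mathbb E\theta|\le1/4$ eventually holds. Moreover $Q\to\langle\nabla^2\varphi(0)v,v\rangle$ and $\mathbb E(1-|\theta|)\to0$. This proves the lemma. ∎

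### Proof of Theorem 5

Let $k=d-2$ and $D_0=k/(50\sqrt\eta)-(k+1)$. We may assume $D_0>0$, so that $\eta<1$. Put $A=12(D_0+k+1)$ and $\alpha=1/(8A)$, and take
$$S=\{(x_1,x_2,y)\in\mathbb R\times\mathbb R\times\mathbb R^k:|y|\le\alpha x_1\}.$$
Suppose that an internal $\epsilon$-DP mechanism has shift at most $D_0$.

Let $Z(m)=\int_Se^{-|x-m|}dx$, and let $\omega$ be the volume of the $k$-dimensional ball of radius $\alpha$. Write $\rho$ for the distance between the first two coordinates of $x$ and those of $m$. If $m_1\le D_0$, then $x_1\le D_0+\rho$, and Minkowski's inequality gives
$$Z(m)\le2\pi\omega\int_0^\infty(D_0+\rho)^k\rho e^{-\rho}\,d\rho\le2\pi\omega(D_0+k+1)^k.$$
If $m'\in S$ and $|m'_1-A|\le D_0$, integrate only over $x_1\ge m'_1$ and $|y|\le\alpha m'_1$. There $|x-m'|\le\rho+2\alpha m_1'\le\rho+1/2$, so
$$Z(m')\ge\pi\omega e^{-1/2}(A-D_0)^k.$$
For any such pair of locations,

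$$\varphi(m)-\varphi(m')\ge k\ln11-\ln2-\tfrac12\ge k.\tag{8}$$

Let $\ell$ be the multiple of $\Delta$ in $[A/\sqrt\eta,\,A/\sqrt\eta+\Delta)$. Put $\mu_j=(a_j,\,j\sqrt{\ell^2-A^2},\,0)$, where $a_j=0$ for even $j$ and $a_j=A$ for odd $j$. Consecutive points are joined in $S$ by $\ell/\Delta$ steps of length $\Delta$, so the loss between them is at most $(1+\eta)\ell$.

Let $z_j$ be the second coordinate of $m(\mu_j)$. Lemma 1 and (8) give $z_{j+1}-z_j+k\le(1+\eta)\ell$. Average this over $0\le j<N$ and let $N\to\infty$. Since the shift is finite,
$$\sqrt{\ell^2-A^2}+k\le(1+\eta)\ell.$$
In our units $\Delta\le\epsilon$, so $\eta\Delta\le1/2$. Consequently
$$k\le\eta\ell+\frac{A^2}{\ell}\le2A\sqrt\eta+\eta\Delta\le\frac{24}{50}k+\frac12<k,$$
a contradiction. ∎

### Averaging over Translations

Suppose that $S+Y=S$ for a subspace $Y$, and that the shift is finite. Since $Y$ is an abelian group, it has an invariant mean $M$. This is a positive, translation-invariant linear functional on all bounded real functions on $Y$, with $M1=1$. Applied coordinatewise, it satisfies $\|Mf\|\le M\|f\|$.

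The vector $h(\mu)=M_z[m(\mu+z)-\mu-z]$ depends only on the coset $\mu+Y$, and

$$M_z[m(\mu+v+z)-m(\mu+z)]=v+h(\mu+v)-h(\mu).\tag{9}$$

### Proof of Theorem 6

A *Chebyshev centre* of a finite set is the centre of a smallest ball containing it. We use the Klee–Garkavi theorem [13, 9]; see also [1, 20]. It states that, in a finite-dimensional normed space, every three-point set has a Chebyshev centre in its convex hull if and only if the dimension is at most 2 or the norm is induced by an inner product.

In this proof we take $\Delta=1$, so that $\sigma=c/\epsilon$, and we write $\psi=\sigma\varphi$.

*The slab.* Choose points $v_1,v_2,v_3$ with smallest enclosing radius 1 and no Chebyshev centre in their convex hull. No centre lies in their affine hull $E$ either, since otherwise the theorem applied within $E$ would give a centre in the convex hull.

The set $C$ of centres is compact and convex. Hence some linear functional $\lambda$ is constant on $E$ and strictly smaller on $C$. Translate so that $0\in C$ maximizes $\lambda$ on $C$, and rescale $\lambda$. Then
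$$\|v_j\|\le1,\qquad\lambda(v_j)=1,\qquad\lambda\le0\text{ on }C.$$
By compactness there is a function $\gamma(\eta)$, tending to 0 with $\eta$, such that for every vector $w$,

$$\max_j\|v_j+w\|\le1+\eta\quad\Longrightarrow\quad\lambda(w)\ge-\gamma(\eta).\tag{10}$$

Let $S=\{x:|\lambda(x)|\le N\}$ for an integer $N\ge2$, and let $c\in[1,2]$. If $\lambda(m)\ge N-1$, then $e^{-\varphi(m)}\le\Pr(\lambda(W)\le\epsilon)<1$. If $|\lambda(m)|\le\|\lambda\|$, then $e^{-\varphi(m)}\ge\Pr(|\lambda(W)|\le\epsilon(N-\|\lambda\|)/2)$, which tends to 1 as $N\to\infty$. We can therefore fix $N$ and $\beta>0$, independent of $c$, so that $\psi$ at any location of the first kind exceeds $\psi$ at any location of the second kind by at least $\beta$.

*A path across the slab.* Suppose that an internal $\epsilon$-DP mechanism has finite shift and $c\le1+\eta\le2$. By Lemma 2, $c\ge1$. By Lemma 1, whenever $\|\mu-\mu'\|\le1$,

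$$\|m(\mu)-m(\mu')\|+|\psi(m(\mu))-\psi(m(\mu'))|\le1+\eta.\tag{11}$$

Take $Y=\ker\lambda$ and a point $\mu_0$ with $\lambda(\mu_0)=-N$. Given $\mu_i$ with $i<2N$, the vector $w_i=h(\mu_i+v_j)-h(\mu_i)$ does not depend on $j$. By (9) and (11), for every $j$,
$$\|v_j+w_i\|+M_z\big|\psi(m(\mu_i+v_j+z))-\psi(m(\mu_i+z))\big|\le1+\eta.$$
By (10), $\lambda(w_i)\ge-\gamma(\eta)$. Since the enclosing radius is 1, some $j$ has $\|v_j+w_i\|\ge1$, and for this $j$ the second term is at most $\eta$. Set $\mu_{i+1}=\mu_i+v_j$.

Write $m_i=m(\mu_i+z)$ and define
$$\Phi(z)=\big[2N-\lambda(m_{2N}-m_0)\big]+\sum_{i<2N}|\psi(m_{i+1})-\psi(m_i)|.$$
The preceding bounds give $M\Phi\le2N(\gamma(\eta)+\eta)$.

The bracket is nonnegative because the mechanism is internal. If it is less than 1, then $\lambda(m_0)<1-N$ and $\lambda(m_{2N})>N-1$. By (11), consecutive values $\lambda(m_i)$ differ by at most $2\|\lambda\|$, so some $i$ has $|\lambda(m_i)|\le\|\lambda\|$. The sum is then at least $\beta$.

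Thus $\Phi\ge\min(1,\beta)$ everywhere, and $\min(1,\beta)\le2N(\gamma(\eta)+\eta)$. This fails for small $\eta$. ∎

### Proof of Theorem 7

Let $r=\lceil\sqrt{d/\ln d}\,\rceil$, $k=d-r$ and $N=\lfloor k/(2\epsilon)\rfloor$. For large $d$ we have $r\ge3$ and $N\ge1$. Write $s(x)=x_1+\dots+x_r$, and take
$$S=\{(x,y)\in\mathbb R^r\times\mathbb R^k:k\|y\|_1\le s(x)\le N\Delta\}.$$
By Lemma 2 we may assume $1\le c\le2$. In units of $\sigma$, the length $L=N\Delta=N\epsilon/c$ satisfies $k/4-\epsilon/2\le L\le k/2$. For a location $m=(m^x,m^y)$, put
$$\psi(m)=\varphi(m)-\|m^y\|_1,\qquad u(m)=s(m^x)-L.$$

*Step 1: the normalization factor.* Let $q$ be the PDF of a sum of $r$ independent standard Laplace variables. The function $F=-\ln q$ is even, convex and 1-Lipschitz.

On $S$ we have $\|y\|_1\le1/2$, and the section of $S$ above $x$ has volume proportional to $s(x)^k$. So, within a factor $e^{\pm1/2}$, the quantity $e^{-\psi(m)}$ is a constant multiple of $\mathbb E\,q(u(m)+T)$, where $T\ge0$ and
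$$\Pr(T>t)=(1-t/L)_+^{k+1}\le e^{-2t}.$$
Since $\mathbb Ee^T\le2$ and $\mathbb Ee^{-T}\ge1/2$, the function $\psi(m)-F(u(m))$ stays within 2 of a constant.

Put $\theta=1-2/r$. For $t\ge0$, the Lipschitz property and Chernoff's bound give
$$q(t)\le\int_t^\infty q\le e^{-\theta t}(1-\theta^2)^{-r}\le e^{-\theta t}(r/2)^r.$$
For standard Laplace variables $W_i$, we also have $q(0)=\frac12\mathbb Ee^{-|W_1+\dots+W_{r-1}|}\ge2^{-r}$. Thus $F(t)-F(0)\ge\theta t-r\ln r$. By convexity, the same lower bound holds for $F(t_0+t)-F(t_0)$ whenever $t_0\ge0$. With $E=r\ln r+4$, any two locations therefore satisfy

$$|\psi(m)-\psi(m')|\ge\theta\,\big||u(m)|-|u(m')|\big|-E.\tag{12}$$

*Step 2: the privacy constraint.* Let $f_j=2e_j-\mathbf 1\in\{\pm1\}^r$. The points $(\pm R(re_j-\mathbf 1),0)$ lie in $S$. Evaluate the log-ratio at these points for large $R$. If $m,m'$ are the locations of two responses within distance $\Delta$, this gives

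$$|\langle f_j,m^x-m'^x\rangle|+|\psi(m)-\psi(m')|\le\epsilon\qquad(1\le j\le r).\tag{13}$$

Since $\sum_jf_j=(2-r)\mathbf 1$ and $r\ge3$, it follows that $|u(m)-u(m')|\le3\epsilon$.

Fix $j$ and $z\in\mathbb R^r$ with $s(z)=0$. Walk from $(z,0)$ to $(z+Le_j,0)$ in $N$ steps of length $\Delta$. Let $m_0,\dots,m_N$ be the locations along this walk, and put $u_i=u(m_i)$. Then
$$\sum_{i<N}|\psi(m_{i+1})-\psi(m_i)|\ge\theta(u_N-u_0)-2E-3\epsilon.$$
If $u_0u_N\ge0$, this follows from (12) for the two endpoints. Otherwise some $i$ has $|u_i|\le3\epsilon/2$, and it follows from (12) for the pairs $(m_0,m_i)$ and $(m_i,m_N)$.

Sum (13) along the walk and put $g_j=f_j+\theta\mathbf 1=2e_j-\frac2r\mathbf 1$. Since $N\epsilon=cL$, we obtain

$$\langle g_j,m_N^x-m_0^x\rangle\le cL+2E+3\epsilon.\tag{14}$$

*Step 3: averaging.* Apply the mean over $Y=\{(z,0):s(z)=0\}$. By (9), the left side of (14) becomes $\langle g_j,Le_j+w\rangle$ for a vector $w\in\mathbb R^r$. This vector does not depend on $j$, because the points $(Le_j,0)$ lie in one coset of $Y$.

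Since $\sum_jg_j=0$, averaging over $j$ eliminates $w$ and leaves $(2-2/r)L\le cL+2E+3\epsilon$. Hence
$$c\ge2-\frac2r-\frac{2r\ln r+8+3\epsilon}{k/4-\epsilon/2}=2-O\Big(\sqrt{\frac{\ln d}{d}}\Big).\qquad∎$$
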